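# How Many Equations Does a Finite Neuronal Ensemble Need? Optimal Finite-Size Closures at Fixed Noise Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented moment method (AMM) describes a cluster of $N$ noisy rate neurons by three differential equations. We ask how accurately *any* system of $n$ equations can predict the mean rate, on a finite time interval and for all inputs in a given range. We assume an affine Itô drift, an analytic sigmoid gain and nonzero all-to-all coupling without self-coupling. The noise strength is fixed and arbitrary.

For three kinds of noise, we prove that the smallest possible error as $N\to\infty$ is of order $N^{-k}$ exactly when $d_k\le n<d_{k+1}$. The thresholds $d_k$ count integer partitions. They are $1,3,6,11,18,\dots$ for linear multiplicative noise, and $1,2,4,7,11,\dots$ for square-root noise on its natural half-line. For additive noise with Gaussian or deterministic initial rates, they are $1,2,3,5,7,\dots$. In contrast, for a smooth nondegenerate noise with bounded derivatives whose intensity is not an exponential polynomial, the error is of order $1/N$ for every $n\ge1$.

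The first three laws extend to strongly connected ensembles of equal-size clusters whose coupling matrix is invertible and has no zero on the diagonal. For linear multiplicative noise, accuracy $N^{-2}$ then requires exactly three variables for one cluster and seven for two. These are the numbers used in the AMM.

**Contents**

1. Introduction
2. Single neuron clusters
3. Multiple neuron clusters
4. Discussion and conclusion

Appendix A: Algebraic lemmas

Appendix B: Other noise functions

**Abbreviations**

AMM: augmented moment method

ODE: ordinary differential equation

## 1. Introduction

A macroscopic theory replaces a large number of noisy neurons by a few ODEs. The Wilson-Cowan model keeps one mean rate for each cluster [2]. Since real clusters are finite, later theories have added variances and covariances [3–6]. Hasegawa [1] did so for the rate model

$$
\frac{dr_i}{dt}=F(r_i)+H(u_i)+\alpha G(r_i)\eta_i(t)+\beta\xi_i(t),\qquad
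u_i=\frac{w}{N-1}\sum_{i'\ne i}r_{i'}+I(t),\tag{1}
$$

where $\eta_i,\xi_i$ are independent white noises and $I$ is an input. With $R=N^{-1}\sum_i r_i$, his AMM follows

$$
\mu=\langle R\rangle,\qquad \gamma=\langle(r_i-\mu)^2\rangle,\qquad \rho=\langle(R-\mu)^2\rangle .\tag{2}
$$

For an excitatory and an inhibitory cluster it follows seven quantities. Ref. [1] presents the small number of equations as the merit of the method, and the restriction to weak noise as its drawback. This leaves open how many equations are needed when the noise is not weak.

Much is known about the accuracy of particular approximations. Moment closures and size expansions for models with finitely many species have been analyzed by Grima [7] and by Gast, Bortolussi and Tribastone [8]. For interacting diffusions, expansions to all orders in $1/N$ and sharp cumulant estimates have been proved in Refs. [9–11]. There the corrections are determined by partial differential equations. Kurisaki [12] has compared the numbers of ODE variables in several small-noise schemes, without claiming minimality.

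These works show that a given scheme is sufficient. They do not exclude that better variables, or a trained recurrent network, reach the same accuracy in a smaller dimension. We know of no earlier lower bound of this kind for the $1/N$ expansion at fixed noise.

We construct closures of every order for the three noises emphasized in Ref. [1], and we prove that no model with fewer variables is as accurate. We also show that for a broad class of other noises no finite model captures even the first finite-size correction.

Several ideas are borrowed. Affine drift with a noise intensity of degree at most two gives closed single-unit moment equations [13]. The link between minimal dimension, controllability and observability comes from realization theory [14], and Lie algebras were used to exclude finite-dimensional filters in Ref. [15]. The use of the Borsuk-Ulam theorem against continuous encodings follows the theory of nonlinear widths [16]. The new steps are two different scalings of one cumulant hierarchy, and the proof that one limit is accessible and the other observable at every order.

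Section 2 states the result for a single cluster. Section 3 treats multiple clusters and contains the main proof, whose algebraic part is placed in Appendix A. Section 4 discusses the result. Appendix B treats the other noise functions.

## 2. Single neuron clusters

### 2.1 Rate model

We write Eq. (1) in the Itô form

$$
dr_i=[b(r_i)+H(u_i)]\,dt+\sqrt{2a(r_i)}\,dB_i,\qquad
b=F+\tfrac12\phi\alpha^2GG',\qquad 2a=\alpha^2G^2+\beta^2,\tag{3}
$$

where $\phi=1$ for the Stratonovich and $\phi=0$ for the Itô reading of Eq. (1). Throughout the paper the drift is affine:

$$
b(x)=b_0-\ell x .\tag{4}
$$

The gain $H$ is real-analytic, monotone and nonconstant, and $H$ and each of its derivatives are bounded. Examples are $x/\sqrt{1+x^2}$, $\tanh x$ and the logistic function. The initial rates are independent of each other and of the noise. Their common law does not depend on $N$ and has all moments.

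We distinguish four cases.

**Case A** ($G=x$). Here $2a=\alpha^2x^2+\beta^2$ with $\alpha>0$.

**Case B** ($G=x^{1/2}$). Here $2a=\alpha^2x+\beta^2$ with $\alpha>0$. We assume that the rates stay in the half-line where $a\ge0$. This holds, for example, if they start there and $b(-\beta^2/\alpha^2)+\inf H\ge0$. Solutions are unique by Ref. [17].

**Case C** (additive noise). Here $2a=\beta^2>0$, and the initial law is Gaussian or a point mass.

**Case D** (other noises). The function $\sqrt{2a}$ is smooth and bounded away from zero, and each of its derivatives is bounded. Moreover $a$ is not an exponential polynomial, that is, it solves no nontrivial homogeneous linear ODE with constant coefficients. An example is $G=\tanh x$ with $\alpha,\beta>0$.

For $F=-\lambda x$, Eq. (4) holds with either $\phi$ in Cases A–C, and with $\phi=0$ in Case D.

### 2.2 Optimal accuracy

Fix $T>0$ and a compact interval $U$ of positive length. An *input* is a measurable function $I:[0,T]\to U$. An *$n$-variable model* is a system

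$$
\dot X=V(t,X,I(t)),\qquad X(0)=X_0\in\mathbb R^n,\qquad \hat\mu(t)=\Pi(t,X(t)).\tag{5}
$$

We require that $V$ be continuous and locally Lipschitz in $X$, uniformly in $(t,I)$, and that solutions exist on $[0,T]$. The readout $\Pi$ is arbitrary. All of $V,X_0,\Pi$ may depend on $N$ and on the parameters, and $X$ need not consist of moments. The optimal error is

$$
\mathcal E_n(N)=\inf_{\text{models}}\ \sup_I\ \sup_{t\le T}|\hat\mu(t)-\mu(t)| .\tag{6}
$$

In Cases A–C we define weights by $\omega(1)=1$ and, for $j\ge2$,

$$
\omega(j)=j\ \ \text{(A)},\qquad \omega(j)=j+1\ \ \text{(B)},\qquad \omega(j)=2j\ \ \text{(C)}.\tag{7}
$$

Let $d_k$ be the number of nonconstant monomials of weight at most $k$ in variables of weights $\omega(1),\omega(2),\dots$. Equivalently,

$$
\sum_{k\ge0}(1+d_k)x^k=\frac1{1-x}\prod_{j\ge1}\frac1{1-x^{\omega(j)}} .\tag{8}
$$

**Theorem 1.** *Under the assumptions of Sec. 2.1, let $w\neq0$.*

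*(i) In Cases A, B and C, if $d_k\le n<d_{k+1}$, there are $c,C>0$ such that for all large $N$*

$$
cN^{-k}\le\mathcal E_n(N)\le CN^{-k}.\tag{9}
$$

*(ii) In Case D, Eq. (9) holds with $k=1$ for every $n\ge1$.*

The least number of variables that achieves a given accuracy is therefore as follows.

| Accuracy | $N^{-1}$ | $N^{-2}$ | $N^{-3}$ | $N^{-4}$ | $N^{-5}$ | $N^{-6}$ |
|---|---|---|---|---|---|---|
| Case A | 1 | 3 | 6 | 11 | 18 | 29 |
| Case B | 1 | 2 | 4 | 7 | 11 | 17 |
| Case C | 1 | 2 | 3 | 5 | 7 | 10 |
| Case D | 1 | ∞ | ∞ | ∞ | ∞ | ∞ |

Let $\mathsf P(x)$ be the generating function of integer partitions. In Cases A, B and C, Eq. (8) equals $\mathsf P(x)/(1-x)$, $(1+x)\mathsf P(x)$ and $(1+x)\mathsf P(x^2)/(1-x)$, respectively. The Hardy-Ramanujan formula [18] then gives $\log d_k\sim\pi\sqrt{2k/3}$ in Cases A and B, and $\log d_k\sim\pi\sqrt{k/3}$ in Case C.

Part (i) is a special case of Theorem 2 below. Part (ii) is proved in Appendix B.

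### 2.3 Three-variable equations

In Case A the first nontrivial optimum is reached with the variables of the AMM. With $H$ and its derivatives evaluated at $w\mu+I$, consider the second-order moment equations

$$
\begin{aligned}
\dot\mu&=b(\mu)+H+\tfrac12w^2H''\rho,\\
\dot\gamma&=-2\ell\gamma+\alpha^2(\gamma+\mu^2)+\beta^2,\\
\dot\rho&=2(wH'-\ell)\rho+N^{-1}[\alpha^2(\gamma+\mu^2)+\beta^2].
\end{aligned}\tag{10}
$$

**Corollary.** *In Case A with $w\ne0$, Eq. (10) started from the exact initial values gives $\mu$ and $\rho$ with error $O(N^{-2})$, and $\gamma$ with error $O(N^{-1})$. For $\mu$, no model with two variables reaches this order, and no model with five variables improves it.*

The first assertion is proved in Sec. 3.4, and the second follows from Theorem 1. The term $H''\rho$ is essential. It is absent from Eq. (70) of Ref. [1], which is thus a one-variable model for $\mu$ and has worst-case error at least $c/N$.

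## 3. Multiple neuron clusters

### 3.1 Rate model

We take $M$ clusters of $N$ neurons each. Cluster $m$ obeys Eq. (3) with its own $a_m$, $b_m$ and initial law, and with

$$
u_{mi}=\frac{W_{mm}}{N-1}\sum_{i'\ne i}r_{mi'}+\sum_{l\ne m}W_{ml}R_l+I_m(t).\tag{11}
$$

All noises and initial rates are independent. Inputs take values in $U^M$, and $\mu=(\mu_1,\dots,\mu_M)$ in Eq. (6).

Each cluster belongs to one of Cases A, B and C, and the cases may be mixed. Let $\omega_m$ be the weights (7) of cluster $m$. We now define $d_k$ by Eq. (8) with the product taken over all pairs $(m,j)$.

**Theorem 2.** *Suppose that $\det W\ne0$, that all $W_{mm}\ne0$, and that the directed graph of nonzero entries of $W$ is strongly connected. Then Eq. (9) holds whenever $d_k\le n<d_{k+1}$.*

For an excitatory and an inhibitory cluster, both in Case A, the thresholds are $2,7,17,37,\dots$.

In the proof we put $\delta=1/N$ and write $\mathrm{Av}$ for the average over the neurons of one cluster. We drop the cluster index when only one cluster is involved. An expression is *regular* if its coefficients are rational functions of $\delta$ with no pole at $0$. In algebraic identities, $O(\delta)$ means $\delta$ times a regular expression. All estimates are uniform in $t\le T$ and in the input.

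### 3.2 Moment equations

Put $\chi=1$ in Case A and $\chi=\delta$ in Cases B and C. In each cluster define

$$
x_i=\delta(r_i-R),\qquad y_1=R,\qquad y_j=\chi\sum_ix_i^j\quad(j\ge2),\tag{12}
$$

and give $y_j$ the *degree* $j$. Let $\mu^\infty$ solve

$$
\dot\mu^\infty_m=b_m(\mu^\infty_m)+H\big((W\mu^\infty+I)_m\big),\qquad \mu^\infty(0)=\mu(0).\tag{13}
$$

**Lemma 1.** *In every $L^P$ norm with $P<\infty$, we have $r_{mi}=O(1)$ and*

$$
R-\mu^\infty=O(\delta^{1/2}),\qquad u_{mi}-(W\mu^\infty+I)_m=O(\delta^{1/2}),\qquad y_{mj}=O(\delta^{j/2})\quad(j\ge2).\tag{14}
$$

*The bounds on $r$, $R$ and $u$ also hold in Case D.*

*Proof.* The gain is bounded and $b,\sqrt a$ grow at most linearly. Hence $r_{mi}=O(1)$, $x_{mi}=O(\delta)$ and $y_{mj}=O(\delta^{j-1})$. With $v=WR$ we have

$$
u_{mi}=v_m+I_m-\frac{W_{mm}}{1-\delta}\,x_{mi}.
$$

Since $b$ is affine, $R$ obeys Eq. (13) up to a drift $O(\delta)$ and a martingale of quadratic variation $O(\delta)$. Its initial error is $O(\delta^{1/2})$. The Burkholder and Gronwall inequalities finish the proof. ∎

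The generator of the process is $\mathcal L^0+\sum_m\mathcal L_m[H(\cdot+I_m)]$, where

$$
\mathcal L^0=\sum_{m,i}\big[a_m(r_{mi})\partial_{mi}^2+b_m(r_{mi})\partial_{mi}\big],\qquad
\mathcal L_m[K]=\sum_iK(u_{mi}-I_m)\,\partial_{mi}.\tag{15}
$$

**Lemma 2.** *For polynomial $K$, these operators send polynomials in $y$ to regular polynomials in $y$. At $\delta=0$ they become*

$$
\mathcal G^0=\sum_m\Big\{b_0\partial_{y_1}-\ell\sum_jjy_j\partial_{y_j}
+\mathbf 1_{\rm A}\frac{\alpha^2}{2}\Big[\sum_{j,j'}jj'y_{j+j'}\partial_{y_j}\partial_{y_{j'}}+\sum_jj(j-1)y_j\partial_{y_j}\Big]\Big\},\tag{16}
$$

$$
\mathcal G_m[K]=\Big[K(v_m)+\mathbf 1_{\rm B,C}\sum_{j\ge2}\frac{(-W_{mm})^j}{j!}\,y_{mj}K^{(j)}(v_m)\Big]\partial_{R_m},\tag{17}
$$

*where the indicators refer to the case of cluster $m$.*

*Proof.* The affine drift gives exactly the first two terms of Eq. (16). On functions of $y$ and $x=x_i$, the chain rule gives $\partial_i=\delta\mathcal D$ with

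$$
\mathcal D=\partial_{y_1}+\chi\sum_{j\ge2}j\,(x^{j-1}-\mathrm{Av}\,x^{j-1})\,\partial_{y_j}+(1-\delta)\partial_x .\tag{18}
$$

Here $\mathrm{Av}\,x=0$ and $\mathrm{Av}\,x^j=\delta y_j/\chi$ for $j\ge2$. Applied to $f(y)$, the gain and noise terms are

$$
\mathrm{Av}\Big[K\Big(v_m-\frac{W_{mm}x}{1-\delta}\Big)\mathcal Df\Big],\qquad
\sum_i\big[\tfrac12a''x_i^2+\delta a'(R)x_i+\delta^2a(R)\big]\mathcal D^2f .
$$

Both are regular, because $a''=0$ when $\chi=\delta$. In Case A the limit of the average sets $x=0$, and only the $a''$ term of the sum survives. In Cases B and C we have $\mathcal D^sf=\partial_{y_1}^sf+O(\delta)$. The average then gives Eq. (17), and the sum tends to zero because $\mathrm{Av}\,x=0$. ∎

### 3.3 Cumulant equations

#### 3.3.1 First scaling

Let $Z(\theta)=\langle e^{\theta\cdot r}\rangle$, regarded as a formal power series. It is symmetric within each cluster. In each cluster put

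$$
\vartheta_i=\theta_i-\mathrm{Av}\,\theta,\qquad \zeta_1=\sum_i\theta_i,\qquad
\zeta_j=\frac\delta\chi\sum_i(\vartheta_i/\delta)^j\quad(j\ge2).\tag{19}
$$

The variable $\zeta_{mj}$ has degree $j$ and weight $\omega_m(j)$. A monomial $\zeta^\nu$ has degree $|\nu|$ and weight $\omega(\nu)$, with $|\nu|\le\omega(\nu)\le2|\nu|$. The monomials of a given degree form a basis of the symmetric polynomials of that degree once $N$ is large. Each argument below uses only finitely many degrees.

In Case C, let $\sigma(t)$ solve $\dot\sigma=-2\ell\sigma+\beta^2$, starting from the initial variance. In Cases A and B put $\sigma=0$. We define the cumulants $\psi_\nu$ by

$$
\log Z=\sum_\nu\psi_\nu\zeta^\nu+\frac{\delta^2}2\sum_m\sigma_m\zeta_{m2}.\tag{20}
$$

Those of weight one are the means $\mu_m$. Exactly $d_k$ of them have weight at most $k$.

**Lemma 3.** *The average of $e^{\theta\cdot r}$ over permutations within clusters equals $\sum_\nu P_\nu(y)\zeta^\nu$, where $P_\nu$ is regular and homogeneous of degree $|\nu|$. Conversely, every monomial in $y$ is a regular linear combination of the $P_\nu$ of its degree.*

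*Proof.* The average factorizes over clusters. In one cluster, $\theta\cdot r=\zeta_1R+\sum_ix_i\vartheta_i/\delta$, and the factor $e^{\zeta_1R}$ has the required form.

For the other factor we use the symmetric means of sampling theory [19]. Call the vectors $x$ and $\vartheta/\delta$ by the names $X$ and $X'$, chosen so that Eqs. (12) and (19) use averages of powers of $X$ and sums of powers of $X'$. The symmetrized term of degree $s$ is

$$
\frac1{s!}\sum_{\varpi}\frac{A_\varpi(X)\,A_\varpi(X')}{N(N-1)\cdots(N-|\varpi|+1)} .\tag{21}
$$

Here $\varpi$ runs over the set partitions of $\{1,\dots,s\}$, and $A_\varpi(X)$ is the sum of $\prod_{B\in\varpi}X_{i_B}^{|B|}$ over distinct indices $i_B$.

By inclusion-exclusion, $A_\varpi$ is the product of the corresponding $|\varpi|$ power sums plus products of fewer power sums, with coefficients independent of $N$. Hence Eq. (21) is regular, and at $\delta=0$ it equals

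$$
\frac1{s!}\sum_\varpi A_\varpi(X')\prod_{B\in\varpi}\mathrm{Av}\,X^{|B|}.
$$

Both vectors have zero sum, so the monomials on each side are indexed by the partitions of $s$ with no part equal to $1$. Ordered by the number of parts, the coefficient matrix is triangular with positive diagonal. Thus the coefficient matrix of Eq. (21) has a regular inverse. ∎

The coefficients of $Z\exp(-\sum_m\zeta_{m1}\mu_m)$ are the expectations of the $P_\nu$ with $R$ replaced by $R-\mu$. Lemma 1 therefore gives the preliminary bound

$$
\psi_\nu=O(\delta^{|\nu|/2})\qquad(|\nu|\ge2).\tag{22}
$$

Let $\Psi^0_\nu$ and $\Psi^{ms}_\nu$ be the coefficients of $\zeta^\nu$ in

$$
Z^{-1}\langle\mathcal L^0e^{\theta\cdot r}\rangle-\frac{\delta^2}{2}\sum_m\dot\sigma_m\zeta_{m2}
\qquad\text{and}\qquad
Z^{-1}\Big\langle\mathcal L_m\Big[\frac{(\,\cdot-(W\mu)_m)^s}{s!}\Big]e^{\theta\cdot r}\Big\rangle .
$$

By Lemmas 2 and 3, they are regular polynomials in $\sigma$ and finitely many cumulants. This calculation holds for any normalized symmetric linear functional $\langle\cdot\rangle$, so the cumulants may be treated as independent variables.

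We now expand $H$ about $W\mu+I$ and bound the remainder by Eqs. (14) and (18). For each $k\ge1$ this gives

$$
\dot\psi_\nu=\Psi^0_\nu+\sum_m\sum_{s<2k}H^{(s)}\big((W\mu+I)_m\big)\Psi^{ms}_\nu+O(\delta^k).\tag{23}
$$

The **closure of order $k$** consists of the equations (23) with $\omega(\nu)\le k$. The remainder and all cumulants of higher weight are set to zero, and the exact initial values are used. It is a $d_k$-variable model.

#### 3.3.2 Second scaling

Put

$$
p_{mj}=\delta^{\omega_m(j)}\zeta_{mj},\qquad z_\nu=\delta^{1-\omega(\nu)}\psi_\nu,\qquad S(p)=\sum_\nu z_\nu p^\nu .\tag{24}
$$

Write $\tau_j=\mathrm{Av}\,\vartheta^j$, so that $\tau_0=1$ and $\tau_1=0$. Then $p_1=\mathrm{Av}\,\theta$. For $j\ge2$ we have $p_j=\tau_j$ in Cases A and B, and $p_j=\delta^{j-1}\tau_j$ in Case C. Moreover,

$$
\delta\log Z=S+\tfrac12\sum_m\sigma_m\tau_{m2}.
$$

At $t=0$, a cluster whose initial law has cumulants $c_j$ contributes $\sum_jc_j\mathrm{Av}(p_1+\vartheta)^j/j!$ to the left side. So $z_\nu(0)$ does not depend on $N$. This is where the Gaussian assumption of Case C is used.

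**Lemma 4.** *Each $\delta^{1-\omega(\nu)}\Psi_\nu$ is regular in the variables $z$. At $\delta=0$ the resulting equations are the coefficients of*

$$
\partial_tS=\mathcal H^0+\sum_m\mathcal H_m[H(\cdot+I_m)],\qquad\text{evaluated at } q_{mj}=\partial S/\partial p_{mj},\tag{25}
$$

*where*

$$
\mathcal H^0=\sum_m\Big\{b_0p_1-\ell\sum_jjp_jq_j+\mathcal N\Big\},\qquad
\mathcal H_m[K]=\sum_{j\ge1}\frac{(-W_{mm}\sigma_m)^{j-1}}{(j-1)!}\,p_{mj}\,K^{(j-1)}\Big(\sum_lW_{ml}q_{l1}\Big).\tag{26}
$$

*In Case C, $\mathcal N=\beta^2p_1^2/2$. In Cases A and B,*

$$
\mathcal N=\mathrm{Av}\Big[(p_1+\vartheta)^2\big(a(Q)+\tfrac12a''Q'\big)\Big],\qquad
Q(\vartheta)=q_1+\sum_{j\ge2}j(\vartheta^{j-1}-\tau_{j-1})q_j .\tag{27}
$$

*Proof.* We use $\langle g(r)\partial_i^se^{\theta\cdot r}\rangle=\theta_i^s\,g(\partial_\theta)Z$. In Cases A and B,

$$
\partial_{\theta_i}\log Z=Q(\vartheta_i),\qquad \partial^2_{\theta_i}\log Z=Q'(\vartheta_i)+O(\delta),
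$$

which gives the stated part of $\mathcal H^0$. In Case C the noise contributes $\beta^2(p_1^2+\tau_2)/2$. The terms proportional to $\tau_2$ outside $S$ have total coefficient $(\beta^2-2\ell\sigma-\dot\sigma)/2=0$.

For the gain we take $K(u)=e^{\kappa u}$ with a formal variable $\kappa$, which generates all polynomials. Define $\theta^{(i)}$ by $\theta^{(i)}\cdot r=\theta\cdot r+\kappa(u_{mi}-I_m)$. The contribution to $\partial_tS$ is

$$
\mathrm{Av}_i\big[\theta_{mi}\,Z(\theta^{(i)})/Z(\theta)\big].
$$

The shift from $\theta$ to $\theta^{(i)}$ adds $\delta\kappa W_{ml}$ to $p_{l1}$. It changes $\vartheta$ only in cluster $m$, where it adds $\delta\kappa'(\delta-\mathbf 1_{i'=i})$ to $\vartheta_{i'}$, with $\kappa'=\kappa W_{mm}/(1-\delta)$. Hence

$$
\Delta\tau_j=\sum_{s=1}^j\binom js(\delta\kappa')^s\Big\{\delta^s\tau_{j-s}+\delta\big[(\delta-1)^s-\delta^s\big]\vartheta_i^{\,j-s}\Big\}.\tag{28}
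$$

In Cases A and B this shows that $\Delta p_j=O(\delta^2)$ for $j\ge2$. The ratio of the two $Z$'s is then $\exp[\kappa\sum_lW_{ml}q_{l1}+O(\delta)]$, as required.

In Case C we use the variable $\hat\vartheta_i=\delta\vartheta_i$. In terms of $p$ and $\hat\vartheta_i$, Eq. (28) again gives $\Delta p_j=O(\delta^2)$. It also gives $\sigma\Delta\tau_2/(2\delta)=-\kappa W_{mm}\sigma\hat\vartheta_i+O(\delta)$, which is an extra term in the exponent. Finally, $\mathrm{Av}(\theta\hat\vartheta^{j-1})=p_j+O(\delta)$ for all $j\ge1$. This proves Eq. (26).

The coefficient of $p^\nu$ in $\mathcal H_m[K]$ involves only derivatives of $K$ of order below $|\nu|$. So the Taylor truncation in Eq. (23) does not affect the limit when $\omega(\nu)\le k$. ∎

Since $\Psi_\nu$ is also regular in $\psi$, a product $z_{\nu_1}\cdots z_{\nu_s}$ can survive in the limiting equation for $z_\nu$ only if

$$
\sum_{i=1}^s[\omega(\nu_i)-1]\le\omega(\nu)-1 .\tag{29}
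$$

This holds separately for $\mathcal H^0$ and for each $\mathcal H_m[K]$. Thus the limiting equations of weight at most $k$ are closed. Those of weight one are Eq. (13). Those of any higher weight are affine in the variables of that weight. By induction, each component of the solution $z^\infty$ of Eq. (25) is bounded on $[0,T]$, uniformly in the input.

### 3.4 Upper bound

In the variables $z$, each closure is an $O(\delta)$ perturbation of the limiting system. For large $N$ its solution therefore exists on $[0,T]$ and equals $z^\infty+O(\delta)$. In the variables $\psi$, its right side is Lipschitz on bounded sets, uniformly in $\delta$.

First take the closure of order $4k$. The cumulants it discards have degree above $2k$, so they are $O(\delta^k)$ by Eq. (22). Gronwall's inequality in the variables $\psi$ shows that this closure has error $O(\delta^k)$. For $\omega(\nu)\le k$, the true cumulants consequently satisfy

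$$
\psi_\nu=\delta^{\omega(\nu)-1}\big[z^\infty_\nu+O(\delta)\big].\tag{30}
$$

As $k$ is arbitrary, Eq. (30) holds for every $\nu$.

Now take the closure of order $k$. By Eq. (30), the cumulants it discards are $O(\delta^k)$. A second use of Gronwall's inequality gives $\mathcal E_{d_k}(N)\le C\delta^k$. This is the upper bound of Theorem 2, the case $k=0$ being trivial.

*Proof of the Corollary.* Let $M=1$. Since $\mathrm{Av}\,x=0$, we have $\mathrm{Av}\,H(u_i)=H(wR+I)+O(\delta^2)$. In all four cases, Itô's formula and Lemma 1 give

$$
\dot\mu=b(\mu)+H+\tfrac12w^2H''\rho+O(\varepsilon),\qquad
\dot\rho=2(wH'-\ell)\rho+2\delta\langle a(r_i)\rangle+O(\varepsilon),\tag{31}
$$

where $\varepsilon=|\langle(R-\mu)^3\rangle|+\delta^2=O(\delta^{3/2})$. Also $\dot\gamma=-2\ell\gamma+2\langle a(r_i)\rangle+O(\delta)$, because

$$
\mathrm{Cov}(r_i,H(u_i))=\mathrm{Cov}(R,H(wR+I))+O(\delta)=O(\delta).
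$$

In Case A, Eq. (30) applied to $\zeta_1^3$ gives $\varepsilon=O(\delta^2)$. Gronwall's inequality in the variables $(\mu,\delta\gamma,\rho)$ completes the proof. ∎

### 3.5 Lower bound

#### 3.5.1 Effect of past inputs

**Lemma 5.** *For each $k\ge1$ there are $t_0\in(0,T)$, $z^*\in\mathbb R^{d_k}$, $c_0>0$ and piecewise constant inputs $I^e$ on $[0,t_0]$, indexed by the unit vectors $e\in\mathbb R^{d_k}$, such that*

$$
\big(z^\infty_\nu(t_0)\big)_{\omega(\nu)\le k}=z^*+c_0e .
$$

*The inputs differ only in their switching times, which depend continuously on $e$.*

*Proof.* We use Krener's theorem in the following form [20]. Suppose that a family of smooth vector fields and its iterated brackets span every tangent space of a $d$-dimensional manifold. Then, from any point, some composition of $d$ flows of the family has rank $d$ as a function of the durations, at suitable arbitrarily small positive durations.

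Constant inputs in Eq. (25) define vector fields on the space of $(t,z)\in(0,T)\times\mathbb R^{d_k}$. They satisfy the hypothesis by Lemma A4. We use a constant input up to time $T/2$ and then apply the theorem. Fixing the sum of the $d_k+1$ durations leaves a local diffeomorphism into $\mathbb R^{d_k}$, which we invert on a small sphere. ∎

#### 3.5.2 Response to future inputs

**Lemma 6.** *Take two inputs on $[0,t_0]$, and mark the second process by a prime. Let $\Delta$ be the supremum of $|\mu(t)-\mu'(t)|$ over $t\in[t_0,T]$ and over all common continuations of the inputs. Then, for large $N$,*

$$
|\psi_\nu(t_0)-\psi'_\nu(t_0)|\le C(\Delta+\delta^k)\qquad(\omega(\nu)\le k),\tag{32}
$$

*where $C$ does not depend on $N$ or on the inputs.*

*Proof.* If $\Delta>\delta^{1/2}$, the claim follows from Eq. (22). Otherwise both processes satisfy Eq. (14) on $[t_0,T]$, with the $\mu^\infty$ of the first process.

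Consider the monomials of degrees $1,\dots,2k-1$ in $R-\mu^\infty(t)$ and the $y_{mj}$ with $j\ge2$. Let $\Lambda_t$ be the vector of the differences of their expectations in the two processes. We expand $H$ and discard monomials of degree at least $2k$. Lemmas 1 and 2 give

$$
\dot\Lambda_t=\mathsf A(\mu^\infty,I,\delta)\,\Lambda_t+O(\delta^k),\tag{33}
$$

with a matrix $\mathsf A$ that is smooth up to $\delta=0$. The components of degree one are $\mu-\mu'$.

We claim that in the homogeneous system at $\delta=0$, these components vanish for all continuations only if $\Lambda_{t_0}=0$.

Put $\mathcal G_I=\mathcal G^0+\sum_m\mathcal G_m[H(\cdot+I_m)]$. By Eqs. (13), (16) and (17), the operator $\mathcal G_I-\dot\mu^\infty\cdot\partial_R$ does not lower the degree in the centered variables. Extend $\Lambda_t$ by zero to constants and to higher monomials. It is then a finite combination of derivatives at the point $y=(\mu^\infty(t),0)$. It satisfies

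$$
\frac{d}{dt}\Lambda_t(f)=\Lambda_t(\mathcal G_If)
$$

for every $f$ that is smooth in $R$ and a formal series in the other $y$'s.

Suppose that $\Lambda_t(R_m)$ always vanishes. Apply constant inputs $I^1,\dots,I^s$ in succession, and differentiate with respect to their durations at zero. This gives

$$
\Lambda_{t_0}(\mathcal G_{I^1}\cdots\mathcal G_{I^s}R_m)=0 .
$$

By Lemma A1 and the remark after it, each factor may be replaced by $\mathcal G^0$ or by any $\mathcal G_l[K]$ with polynomial $K$. Lemma A3 then gives $\Lambda_{t_0}=0$, which proves the claim.

The system is linear and finite-dimensional. So, for each value of $\mu^\infty(t_0)$, finitely many continuations and observation times give an injective linear map of $\Lambda_{t_0}$. This map stays uniformly injective for nearby $\mu^\infty(t_0)$ and small $\delta$. Since $\mu^\infty(t_0)$ lies in a compact set, Eq. (33) gives $|\Lambda_{t_0}|\le C(\Delta+\delta^k)$.

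By Lemma 3, the cumulants in Eq. (32) are regular polynomials in $\mu^\infty(t_0)$ and in the expectations of our monomials, all of which are bounded. Eq. (32) follows. ∎

#### 3.5.3 Proof of Theorem 2

Take any model with $n<d_k$ variables and worst-case error $\mathcal E$. Its state $X(t_0)$ under the input $I^e$ is a continuous map from the sphere $S^{d_k-1}$ to $\mathbb R^n$. By the Borsuk-Ulam theorem, some pair $I^e,I^{-e}$ leads to the same state.

The model then makes identical predictions for every common continuation of these two inputs. Hence $\Delta\le2\mathcal E$. On the other hand, Lemma 5 and Eq. (30) show that some cumulant of weight at most $k$ differs between the two processes by at least $c_1\delta^{k-1}$. Lemma 6 gives

$$
c_1\delta^{k-1}\le C(2\mathcal E+\delta^k).
$$

The constants do not depend on the model, so $\mathcal E_n(N)\ge c\,\delta^{k-1}$ for large $N$. Replacing $k$ by $k+1$ gives the lower bound in Eq. (9). ∎

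## 4. Discussion and conclusion

The weights have a simple meaning. For $j\ge2$, the number $N^{1-\omega(j)}$ is a product of two factors. One is how far the input can move the $j$th cumulant of the rates within a cluster. The other is how strongly that cumulant acts on the future mean.

| Case | Change produced by the input | Effect on the future mean |
|---|---|---|
| A | $1$ | $N^{1-j}$ |
| B | $1$ | $N^{-j}$ |
| C | $N^{1-j}$ | $N^{-j}$ |

In Case A the multiplicative noise carries the shape of the rate distribution into the fluctuations of $R$. In Cases B and C that shape matters only because a neuron does not receive its own rate. If each neuron received $wR+I$, then $R$ would be a one-dimensional diffusion in those two cases.

The lower bound uses only that the state of the model depends continuously on the past input, and that this state and the later input determine the later predictions. It therefore applies to trained recurrent networks as well as to moment closures.

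The results have the following limits.

- The time interval is finite, and the constants depend on $T$, $n$ and the parameters. We do not treat $n$ growing with $N$.
- The drift is affine. Oscillatory noises such as $G=\sin x$ fall outside Cases A–D.
- Theorem 2 excludes singular coupling matrices, among them the example $w_{EE}=w_{EI}=w_{IE}=w_{II}=1$ of Ref. [1].
- Reduced models with a random state are not covered.

Within these limits, the order of the best accuracy is determined for every number of variables and every noise strength. For linear multiplicative noise, the three variables of the AMM form a smallest description that captures the first finite-size correction, provided that they evolve by Eq. (10). The next order requires six variables, and the order after that eleven.

## Appendix A: Algebraic lemmas

**Lemma A1.** *Fix $v\in\mathbb R$ and $s\ge0$. Linear combinations of the functions $H(\cdot+I)-H(\cdot+J)$, with $I,J\in U$, have arbitrary Taylor polynomials of order $s$ at $v$.*

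*Proof.* Otherwise some nontrivial sum $\sum_{j\le s}c_jH^{(j)}(v+I)$ is constant for $I\in U$. By analyticity, $\sum_jc_jH^{(j+1)}=0$ on $\mathbb R$. The function $H'$ is integrable, so its Fourier transform is continuous. That transform vanishes outside a finite set, hence everywhere. Then $H$ is constant, a contradiction. ∎

We use this as follows. Consider an expression that is multilinear in several operators $\mathcal G_I$ and involves only finitely many derivatives of the gains at one point. Varying $I_m$ alone and taking linear combinations, we may replace any factor by $\mathcal G_m[K]$ with arbitrary smooth $K$. By subtraction we may also replace it by $\mathcal G^0$. The same holds for brackets of the vector fields of Eq. (25), evaluated at one point.

**Lemma A2.** *The fields $v_m\partial_{R_m}$, where $v=WR$, generate the Lie algebra of all linear vector fields on $\mathbb R^M$.*

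*Proof.* Put $\mathsf e_{ml}=v_m\partial_{R_l}$, so that $[\mathsf e_{ml},\mathsf e_{m'l'}]=W_{m'l}\mathsf e_{ml'}-W_{ml'}\mathsf e_{m'l}$. For $m\neq l$ and $\mathsf c=[\mathsf e_{mm},\mathsf e_{ll}]$, this gives

$$
[\mathsf e_{mm},\mathsf c]+W_{mm}\mathsf c+2W_{ml}W_{lm}\mathsf e_{mm}=2W_{mm}W_{lm}\mathsf e_{ml}.
$$

So $\mathsf e_{ml}$ is generated whenever $W_{lm}\ne0$. The relation $[\mathsf e_{ml},\mathsf e_{ll'}]=W_{ll}\mathsf e_{ml'}-W_{ml'}\mathsf e_{ll}$ extends this along paths of the graph, and hence to all pairs. Since $W$ is invertible, the $\mathsf e_{ml}$ span all linear fields. ∎

**Lemma A3.** *A space $\mathcal O$ of polynomials in $y$ that contains all $R_m$, and is invariant under $\mathcal G^0$ and all $\mathcal G_m[K]$ with polynomial $K$, contains every polynomial.*

*Proof.* The choices $K=1$ and $K=v$, with Lemma A2, show that all $\partial_{R_m}$ and $R_l\partial_{R_m}$ preserve $\mathcal O$. By commuting with $R_m\partial_{R_m}$, we may split each of our operators according to how much it changes the degree in each $R_m$. Every part preserves $\mathcal O$.

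From $\mathcal G_m[v^j]$ we obtain $v_m^j\partial_{R_m}$, so $v_m^j\in\mathcal O$. Linear vector fields act irreducibly on the homogeneous polynomials of each degree. Hence $\mathcal O\supset\mathbb R[R]$.

In Cases B and C, another part of $\mathcal G_m[v^j]$ is a nonzero multiple of $y_{mj}\partial_{R_m}$, for $j\ge2$.

In Case A, the parts of $\mathcal G^0$ that lower the degree in $R_m$ yield $y_2\partial_R^2$ and $\big(\sum_{j\ge2}jy_{j+1}\partial_{y_j}\big)\partial_R$. The commutator of the latter with $y_j\partial_R^j$ is $jy_{j+1}\partial_R^{j+1}$. So all $y_{mj}\partial_{R_m}^j$ with $j\ge2$ preserve $\mathcal O$.

Since $\partial_{R_m}$ is surjective on $\mathbb R[R]$, repeated use of these operators produces every monomial. ∎

**Lemma A4.** *The vector fields of Eq. (25) with constant inputs, together with their brackets, span the tangent space at every point of $(0,T)\times\mathbb R^{d_k}$.*

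*Proof.* Consider formal series $f(t,p,q)$ in $p$ that vanish at $p=0$. Each coefficient is a smooth function of $t$ and of finitely many $q$'s. Such a series defines a vector field $X_f(S)=f(t,p,\nabla S)$. Put

$$
\{f,g\}=\sum_{m,j}\big(f_{q_{mj}}g_{p_{mj}}-f_{p_{mj}}g_{q_{mj}}\big),\qquad \mathcal Tf=\partial_tf-\{\mathcal H^0,f\}.
$$

Each coefficient here is a finite sum. The second derivatives of $S$ cancel in a commutator, and we find

$$
[X_f,X_g]=-X_{\{f,g\}},\qquad [\partial_t+X_{\mathcal H^0},X_f]=X_{\mathcal Tf}.
$$

Let $\mathfrak l$ be the smallest space that contains all $\mathcal H_m[K]$ with polynomial $K$ and is closed under brackets, under $\mathcal T$, and under multiplication by smooth functions of $t\in(0,T)$. The last operation does not change the span at any point. By Eq. (29), all the corresponding fields project to $\mathbb R^{d_k}$.

We have $X_{p^\nu}=\partial/\partial z_\nu$. By Lemma A1, it therefore suffices to show that $\mathfrak l$ contains every nonconstant monomial in $p$.

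*Step 1: separation of terms.* We have $p_{m1}=\mathcal H_m[1]\in\mathfrak l$ and

$$
\mathcal H_m[v]=p_{m1}\sum_lW_{ml}q_{l1}-W_{mm}\sigma_mp_{m2}.
$$

The last term occurs only in Case C. In that case no element of $\mathfrak l$ involves $q_{m2}$, so this term has zero bracket with $\mathfrak l$. Up to sign, the first terms have the same brackets as the fields of Lemma A2. Thus $\mathfrak l$ is invariant under the bracket with every $p_{m1}q_{l1}$.

Define the *grade* in cluster $m$ as the power of $q_{m1}$ minus the power of $p_{m1}$. Each element of $\mathfrak l$ has finitely many grades. Brackets with $p_{m1}q_{m1}$ separate them, so each graded component lies in $\mathfrak l$.

Take the part of $\mathcal H_m[v^s]$ of grade zero in all other clusters, and divide by $W_{mm}^s$. We obtain, in the variables of cluster $m$,

$$
g_s=\sum_{j=1}^{s+1}\binom s{j-1}(-\sigma)^{j-1}p_jq_1^{\,s+1-j}\in\mathfrak l .\tag{A1}
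$$

*Step 2: one cluster.* We show that in each cluster

$$
p_1p_j\in\mathfrak l\quad(j\ge1),\qquad f_jq_1\in\mathfrak l\quad(j\ge2),\tag{A2}
$$

where $f_j-p_j$ is a polynomial in $p_2,\dots,p_{j-1}$ without constant term. Give $p_j$ the degree $j$ and $q_j$ the degree $-j$. The bracket with $\sum_jjp_jq_j$ multiplies a homogeneous element by its degree.

In Cases A and B, put $\pi_j=\mathrm{Av}(p_1+\vartheta)^j$ and

$$
\Omega=\mathrm{Av}[(p_1+\vartheta)^2Q]=p_2q_1+\Omega_0+\Big(p_1^2q_1+2p_1\sum_{j\ge2}jp_jq_j\Big),\qquad
\Omega_0=\sum_{j\ge2}j(p_{j+1}-p_2\tau_{j-1})q_j .
$$

The three parts of $\Omega$ have grades $1$, $0$ and $-1$.

In Case A, $\mathcal Tp_1=\ell p_1-\alpha^2\Omega$, so $\Omega\in\mathfrak l$. In Case B, $\mathcal Tp_1=\ell p_1-\alpha^2\pi_2/2$, so $\pi_2\in\mathfrak l$, while $\mathcal N=(\beta^2\pi_2+\alpha^2\Omega)/2$. In both cases it follows that $\{\Omega,f\}\in\mathfrak l$ whenever $f\in\mathfrak l$ is homogeneous, independent of $t$, and confined to this cluster.

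On functions of $p$, the bracket with $\Omega$ acts as $\sum_i\theta_i^2\partial_{\theta_i}$. So $\{\Omega,\pi_j\}=j\pi_{j+1}$, and all $\pi_j$ lie in $\mathfrak l$. Their graded components include nonzero multiples of all $p_1p_j$.

The grade-one component of $\{\Omega,p_1q_1\}$ is $p_2q_1$. That of $\{\Omega,f_jq_1\}$ is $\{\Omega_0,f_j\}q_1$. We may therefore take $f_2=p_2$ and $f_{j+1}=\{\Omega_0,f_j\}/j$.

In Case C we have $\sigma(t)>0$ for $t>0$. For $j\ge3$, the grade-one component of $g_j$ is $j(-\sigma)^{j-1}p_jq_1$. That of $g_2$ is $g=p_1q_1^2-2\sigma p_2q_1$. On homogeneous elements of this cluster,

$$
\mathcal Tf=\partial_tf+\ell(\deg f)f+(b_0+\beta^2p_1)\partial_{q_1}f .
$$

Hence the grade-one component of $(\mathcal T+\ell)g$ is

$$
-2(\dot\sigma+2\ell\sigma)p_2q_1=-2\beta^2p_2q_1 .
$$

So we may take $f_j=p_j$ for all $j\ge2$. The component of $\mathcal Tg_1$ of grade $-2$ is $\beta^2p_1^2$, and $\{p_jq_1,p_1^2\}=2p_1p_j$. This proves Eq. (A2).

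*Step 3: all monomials.* The bracket of $p_{m1}q_{l1}$ with $p_{l1}p_{lj}$ shows that $p_{m1}p_{lj}\in\mathfrak l$ for all $m,l,j$.

Bracket the element (A1) successively with $s$ of these products, say $\varphi_1,\dots,\varphi_s$. Only the term $p_{m1}q_{m1}^s$ contributes, and the result is

$$
s!\,p_{m1}\prod_{i=1}^s\frac{\partial\varphi_i}{\partial p_{m1}} .
$$

Hence $p_{m1}\mathbb R[p]\subset\mathfrak l$. Finally, for $\varphi\in\mathbb R[p]$,

$$
\{f_{mj}q_{m1},\,p_{m1}\varphi\}=f_{mj}\,\frac{\partial(p_{m1}\varphi)}{\partial p_{m1}},
$$

so $f_{mj}\mathbb R[p]\subset\mathfrak l$. The $p_{m1}$ and the $f_{mj}$ generate the ideal of all polynomials without constant term. ∎

## Appendix B: Other noise functions

We prove Theorem 1(ii). Let $r^\infty$ solve Eq. (3) with $H(u_i)$ replaced by $h(t)=H(w\mu^\infty+I)$, and put $A(t)=\langle a(r^\infty(t))\rangle$. Coupling $r^\infty$ with $r_i$ through the same noise, Lemma 1 gives $\langle a(r_i)\rangle=A+O(\delta^{1/2})$.

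By Eq. (31), $\mu-\mu^\infty=O(\delta)$, which is the upper bound. Also $\rho/\delta$ converges uniformly to the solution of

$$
\dot\rho^\infty=2\big[wH'(w\mu^\infty+I)-\ell\big]\rho^\infty+2A .\tag{B1}
$$

*Step 1: a family of inputs.* Use a constant input up to $t_1=T/2$, and let $\mathsf m$ be the law of $r^\infty(t_1)$. It has full support because the noise is nondegenerate.

The gain is strictly monotone, and the zeros of $H''$ are isolated. So we can choose an open interval $J$ and $t_2\in(t_1,T)$ with two properties. First, $H''\neq0$ on $H^{-1}(J)$. Second, every piecewise constant $h:[t_1,t_2]\to J$ is produced by an input $I=H^{-1}(h)-w\mu^\infty$ with values in $U$.

For $0\le i\le n$ put

$$
\Gamma_i(s)=\int\big[a(x+s)a^{(i+2)}(x)+b(x+s)a^{(i+1)}(x)\big]\,\mathsf m(dx).
$$

Since $b$ is affine,

$$
\Gamma_i^{(j+2)}(0)=\int a^{(i+2)}a^{(j+2)}\,d\mathsf m\qquad(0\le i,j\le n).
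$$

This Gram matrix is nonsingular, because $a$ is not an exponential polynomial. Hence $\Gamma_0',\dots,\Gamma_n'$ are linearly independent on $[0,1]$.

For the moment allow $h$ to take any real values. Let $s(t)$ be continuous and piecewise linear on a grid of $[0,1]$, with $s(0)=s(1)=0$. Put $h(t_1+\epsilon t)=s'(t)/\epsilon$. Itô's formula for $r^\infty(t_1+\epsilon t)-s(t)$ gives

$$
\Theta_i(h):=\big\langle a^{(i)}(r^\infty(t_1+\epsilon))\big\rangle
=\int a^{(i)}d\mathsf m+\epsilon\int_0^1\Gamma_i(s(t))\,dt+O(\epsilon^{3/2}),\tag{B2}
$$

uniformly for bounded $s$.

At the tent function of height one, the derivative of $s\mapsto\int_0^1\Gamma(s(t))\,dt$ is onto $\mathbb R^{n+1}$, by the linear independence just shown. It remains onto on a sufficiently fine grid, which we fix. By Brouwer's theorem, the image of $\Theta$ then has interior points for some small $\epsilon<t_2-t_1$.

Girsanov's formula shows that $\Theta$ is an entire function of the finitely many values of $h$, since $1/a$ is bounded. By Sard's theorem it has rank $n+1$ somewhere. By analyticity it has this rank at a point where all values of $h$ lie in $J$.

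With $t_0=t_1+\epsilon$, we thus obtain a continuous family of inputs $I^e$ on $[0,t_0]$, indexed by $e\in S^n$, such that $\Theta$ takes different values at $e$ and $-e$.

*Step 2: the lower bound.* Suppose that some $n$-variable models have error $o(\delta)$ along a sequence $N\to\infty$. The Borsuk-Ulam theorem gives pairs $I^{\pm e_N}$ that lead to the same model state. After passing to a subsequence, $e_N\to e$.

For each common continuation, the two true means differ by $o(\delta)$ on $[t_0,T]$. So the two limits belonging to $\pm e$ have the same $\mu^\infty$ there. Subtract the integrated first equations of (31), divide by $\delta$, and let $N\to\infty$. We find that $H''(w\mu^\infty+I)$ times the difference of the two $\rho^\infty$ vanishes almost everywhere.

Now take continuations for which $h$ is piecewise constant on $[t_0,t_2)$ with values in $J$. The two $\rho^\infty$ then agree on this interval, and by Eq. (B1) so do the two functions $A$.

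Let $\Lambda_t(f)$ be the difference of the two values of $\langle f(r^\infty(t))\rangle$. We have shown that $\Lambda_t(a)=0$ for all these continuations and times. Suppose that the same holds for $f=a^{(i)}$. Taking the right derivative in $t$ gives

$$
\Lambda_t(af''+bf')+h\,\Lambda_t(f')=0\qquad\text{for every }h\in J .
$$

Therefore $\Lambda_t(f')=0$. By induction $\Lambda_{t_0}(a^{(i)})=0$ for all $i$, which contradicts Step 1. Hence $\liminf_{N\to\infty}N\mathcal E_n(N)>0$. ∎
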